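# Exact Discretization of Periodic Generalized TV Problems in Several Dimensions: Compactly Supported Bases and Their Optimal Rates

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider linear inverse problems on the $d$-dimensional torus with finitely many measurements and generalized total-variation (gTV) regularization by a homogeneous elliptic operator L. For ordinary differential operators, B-splines give an exact $\ell_1$ discretization with compactly supported basis functions. The B-splines matched to the Laplacian or to a fractional operator do not have compact support. We show that matching is unnecessary. For every scalar L, differential or fractional, ordinary B-splines of sufficiently high order admit a linear approximation operator that never increases the gTV. For smooth measurements, the optimal cost on a grid of step $h$ is then accurate to $O(h^2)$, which is best possible in the worst case. If L is also differential and $d\ge2$, an arbitrarily small correction of the B-spline makes the gTV exactly an $\ell_1$ norm of finite differences, with the same support and rate. For isotropic TV of any order and for the nuclear-norm Hessian TV in dimension $d\ge2$, box splines give exact discretizations with errors $O(h)$ and $O(h^{2/3})$, respectively. We prove that, under a mild boundedness condition, these rates are optimal among all schemes that have finitely many fixed, compactly supported generators and a semialgebraic discrete regularizer. The last requirement covers every exact formulation by linear, second-order cone, or semidefinite programming.**

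***Index Terms*— Inverse problems, total variation, B-splines, box splines, convergence rates, convex integration.**

## I. Introduction

An inverse problem that is posed for functions has to be made finite before it can be solved. The most faithful way to do so is to choose a finite-dimensional search space and to evaluate the cost on it without approximation. The computed coefficients then describe a genuine function, and the computed cost is the true cost of that function.

Three properties make such a discretization useful. The basis functions should have compact support, the regularizer should have a formula that a convex solver accepts, and the optimal cost should approach that of the original problem quickly. This paper determines how far these demands are compatible for three central families of multidimensional regularizers.

### A. Continuous-Domain Framework

Given data $\mathbf y\in\mathbb R^M$, a linear forward model $\boldsymbol\nu$, and $\lambda>0$, the problem is to minimize

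$$\mathcal J(f)=\|\boldsymbol\nu(f)-\mathbf y\|_2^2+\lambda\|\mathrm Lf\|_{\mathcal M}, \tag{1}$$

where $\|\cdot\|_{\mathcal M}$ is the total-variation norm of measures. For a large class of scalar operators L, it has solutions that are sparse L-splines [2].

Debarre, Fageot, Gupta, and Unser [1] treated ordinary differential operators. They restricted (1) to L-splines with knots on a grid of step $h$ and expanded these in the B-spline basis. The restricted problem is then exactly

$$\min_{\mathbf c}\ \|\mathbf H\mathbf c-\mathbf y\|_2^2+\lambda\|\mathbf L\mathbf c\|_1, \tag{2}$$

with a finite-difference matrix $\mathbf L$. They proved that its optimal cost converges to that of (1) as $h\to0$.

### B. Beyond Ordinary Differential Operators

Fractional operators and the Laplacian are left out of [1] because their B-splines lack compact support. For a scalar elliptic differential operator in dimension $d\ge2$, this is unavoidable. Indeed, if $\mathrm L\varphi$ is a finite sum of Dirac impulses, then $\varphi$ is analytic away from finitely many points, so compact support forces it to vanish.

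The regularizers most used in imaging raise a second difficulty. Isotropic TV [3] and the Hessian TV (HTV) [4], [5] involve vector-valued operators, which have no Green's function from which to build a B-spline.

### C. Our Approach and Main Results

We give up the requirement that the basis functions be L-splines. We keep compact support and exactness, and we ask for the best accuracy that they allow. On the torus of dimension $d\ge2$, with smooth measurements, the answer is as follows.

| Regularizer | Generator | Exact discrete regularizer | Error on the optimal cost |
|---|---|---|---|
| Scalar homogeneous elliptic differential operator, such as $\Delta$ or $\Delta^2$ | Corrected B-spline | $\ell_1$ norm of finite differences | $h^2$ |
| Isotropic TV of any order | Box spline | Sum of Euclidean norms | $h$ |
| HTV with the nuclear norm | Box spline | Sum of nuclear norms | $h^{2/3}$ |

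Each rate is attained, and each is optimal in the worst case over the measurements. The first lower bound holds for every scheme with finitely many generators. The other two hold for every scheme with finitely many fixed, compactly supported generators that is tame and semialgebraic (Definition 3).

The scalar result rests on two ideas. First, a spline cannot follow the Green's function of L exactly, so it creates spurious sources at all distances. We smooth with a kernel whose tail is heavy enough to dominate these sources but which still has finite variance. The resulting approximation acts on $\mathrm Lf$ through a probability kernel, so it cannot increase the gTV. This step also covers fractional operators. Second, we add small oscillations to the B-spline that separate the overlapping polynomial components of its image under L into disjoint sets. The gTV then becomes an $\ell_1$ norm.

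The converse for TV and HTV also has two parts. An aliasing argument shows that a better rate requires the reproduction of all polynomials of degree $N+1$, where $N$ is the order of L. On a space that reproduces them, the regularizer contains a term of size $t^2\log(1/t)$, which no semialgebraic formula can produce.

### D. Related Works

The convergence of the grid method of [1] for periodic signals is studied in [7]. Its extension to mixed derivatives, for which tensor products of B-splines remain matched, is given in [8]. The B-splines matched to powers of the Laplacian are the polyharmonic B-splines [6], whose support is unbounded.

Exact formulas for TV and HTV on piecewise-linear box splines appear in [9], [10]. Our results show that this choice has the optimal rate for TV among the schemes considered here. For HTV, it does not converge to the optimal cost in general, which is consistent with the use of adapted triangulations in the density theorem of [5].

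Error estimates for TV have mostly been obtained for denoising with an $L_2$ data term, so their exponents are not directly comparable with ours. We borrow from [11], [12] the strategy of smoothing before interpolating. An interpolation operator that diminishes the anisotropic TV on Cartesian meshes is constructed in [13], and an oblique edge is used in [14] to bound the error of a finite-difference scheme from below. Nonconforming elements [15], [16], quadrature rules [17], and finite-element methods for measure-valued controls [18] do not evaluate the regularizer exactly, so our converse does not apply to them.

The oscillatory correction follows the method of convex integration with localized plane waves, as in [22]. The aliasing lemma is a variant of the Strang–Fix and superfunction arguments of [20], [21].

### E. Outline and Contributions

Sections II and III specify the inverse problems and the search spaces. Our contributions are the following.

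- In Section IV, we construct the gTV-diminishing operator for scalar L (Theorem 1) and the exact $\ell_1$ discretization for scalar differential L (Theorem 2).
- In Section V, we establish the rates of box splines for isotropic TV and HTV (Theorem 3).
- In Section VI, we prove the matching lower bounds (Theorems 4 and 5). For the Euclidean norm, we also characterize the homogeneous elliptic differential operators for which compactly supported generators can reach the rate $h^2$.

## II. Continuous-Domain Inverse Problem

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. We write $\widehat g(\xi)=\int g(x)\mathrm e^{-2\pi\mathrm j\xi\cdot x}\,dx$ for Fourier transforms on $\mathbb R^d$ and $\widehat f(n)$, $n\in\mathbb Z^d$, for Fourier coefficients on $\mathbb T^d$. The Euclidean norm is $|\cdot|$, and $\mathrm D^N$ is the tensor of all derivatives of order $N$. The positive constants $C$ and $c_0$ do not depend on $h$ and may change from line to line.

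### A. Regularizers

**Definition 1** (Homogeneous Elliptic Operator)**.** *A shift-invariant operator* L *is* homogeneous elliptic *of order $N>0$ if its frequency response $\widehat L:\mathbb R^d\to\mathbb C^p$ is smooth and nonzero away from the origin, and satisfies $\widehat L(t\xi)=t^N\widehat L(\xi)$ for $t\ge0$ and $\widehat L(-\xi)=\overline{\widehat L(\xi)}$. It is* differential *if $\mathrm L=\sum_{|\alpha|=N}a_\alpha\partial^\alpha$ with $a_\alpha\in\mathbb R^p$. In that case, we set $\ell(\xi)=\sum_\alpha a_\alpha\xi^\alpha$.*

All operators below are homogeneous elliptic. We fix a norm $|\cdot|_X$ on $\mathbb R^p$ and let $R(f)=\|\mathrm Lf\|_{\mathcal M}$ be the total variation of $\mathrm Lf$ with respect to it. The native space $\mathcal M_{\mathrm L}$ consists of the real distributions $f$ on $\mathbb T^d$ with $R(f)<\infty$. We distinguish three classes.

- **(S)** *Scalar operators:* $p=1$ and $|\cdot|_X$ is the absolute value. Examples are $(-\Delta)^{N/2}$ and, for $d=1$, fractional derivatives.
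- **(E)** *Vector-valued operators with the Euclidean norm:* L is differential, $|\cdot|_X=|\cdot|$, and the values of $\ell$ span a space of dimension at least two. The main example is $\mathrm D^N$ with $d\ge2$, which gives the isotropic TV of order $N$.
- **(H)** *HTV:* $d\ge2$, $\mathrm L=\mathrm D^2$, and $|\cdot|_X$ is the nuclear norm. Here, $\mathbb R^p$ is the space of symmetric matrices with the Frobenius inner product, and $\ell(\xi)=\xi\xi^T$.

### B. Measurements

We take measurement functionals of the form

$$\nu_m(f)=\gamma_m\widehat f(0)+\int_{\mathbb T^d}\psi_m\cdot d(\mathrm Lf),\qquad 1\le m\le M, \tag{3}$$

with $\gamma_m\in\mathbb R$ and continuous $\psi_m:\mathbb T^d\to\mathbb R^p$. We call them *regular* if every $\psi_m$ is of class $C^2$. The inner product with any $C^\infty$ function is regular, as one sees by solving for $\psi_m$ in the Fourier domain. For rougher measurements, we use the second-order modulus

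$$\omega(\psi,h)=\inf_{\chi\in C^2}\big(\|\psi-\chi\|_\infty+h^2\|\mathrm D^2\chi\|_\infty\big).$$

It tends to zero with $h$ for every continuous $\psi$, and it is $O(h^2)$ for $\psi\in C^2$.

Let $\mathcal J^0=\inf_{\mathcal M_{\mathrm L}}\mathcal J$. All our upper bounds go through the following observation.

**Lemma 1.** *Let $V\subset\mathcal M_{\mathrm L}$ and $a,a'\ge0$. Suppose that, for every $f\in\mathcal M_{\mathrm L}$, some $u\in V$ satisfies $R(u)\le(1+a)R(f)$ and $\|\boldsymbol\nu(u-f)\|_2\le a'R(f)$. Then*

$$\inf_V\mathcal J-\mathcal J^0\le a\|\mathbf y\|_2^2+\frac{2a'}{\lambda}\|\mathbf y\|_2^3+\frac{a'^2}{\lambda^2}\|\mathbf y\|_2^4 .$$

*Proof.* It suffices to consider $f$ with $\mathcal J(f)\le\mathcal J(0)=\|\mathbf y\|_2^2$. Then $\lambda R(f)\le\|\mathbf y\|_2^2$ and $\|\boldsymbol\nu(f)-\mathbf y\|_2\le\|\mathbf y\|_2$. Expanding $\mathcal J(u)-\mathcal J(f)$ gives the bound. □

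### C. A Heavy-Tailed Smoothing Kernel

Let $\kappa_0$ be the probability density proportional to $(1+|x|^2)^{-(d+3)/2}$. Differentiation of the Poisson kernel with respect to its scale gives $\widehat\kappa_0(\xi)=(1+2\pi|\xi|)\mathrm e^{-2\pi|\xi|}$. Let $\zeta$ be an even Schwartz probability density whose Fourier transform is supported in the unit ball, and set $\kappa=\kappa_0*\zeta$. Then $\widehat\kappa$ is supported in the unit ball, and

$$C^{-1}\le(1+|x|)^{d+3}\kappa(x)\le C,\qquad|\nabla\kappa|\le C\kappa,\qquad|\partial^\alpha\widehat\kappa(\xi)|\le C_\alpha|\xi|^{-|\alpha|}. \tag{4}$$

For an integrable function $g$ on $\mathbb R^d$, we write $g_\varepsilon(x)=\varepsilon^{-d}\sum_{l\in\mathbb Z^d}g((x+l)/\varepsilon)$. This periodic function has Fourier coefficients $\widehat g(\varepsilon n)$. Since $\kappa$ is even and has finite variance, we have

$$\|\psi-\kappa_\varepsilon*\psi\|_\infty\le C\omega(\psi,\varepsilon). \tag{5}$$

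## III. Specification of the Search Space

**Definition 2** (Local Scheme)**.** *A* local scheme *is a finite family $\varphi_1,\dots,\varphi_I$ of real, integrable, compactly supported functions on $\mathbb R^d$ that do not depend on $h$. For $1/h\in\mathbb N$, its search space $V_h$ consists of the functions*

$$s_c(x)=\sum_{i=1}^I\sum_{k\in\mathbb Z^d}c_i[k]\,\varphi_i(x/h-k), \tag{6}$$

*where the real sequences $c_i$ have period $1/h$ in each coordinate. We require $V_h\subset\mathcal M_{\mathrm L}$. The* error *of the scheme is $\mathcal E_h=\inf_{V_h}\mathcal J-\mathcal J^0\ge0$.*

For differential L, the inclusion $V_h\subset\mathcal M_{\mathrm L}$ means that each $\mathrm L\varphi_i$ is a finite measure. The definition covers B-splines, box splines, and finite elements on periodic meshes. We say that a scheme *reproduces* a polynomial if the latter equals $\sum_{i,k}c_i[k]\varphi_i(\cdot-k)$ for some real sequences $c_i$, which need not be periodic.

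Any search space defines a finite-dimensional convex problem. What makes (2) valuable is that its regularizer has a finite formula. For the converse results, we allow a very wide class of formulas.

**Definition 3** (Semialgebraic and Tame Schemes)**.** *Let* L *be differential. A local scheme is* semialgebraic *if, for every $h$, the graph of $c\mapsto R(s_c)$ is a finite Boolean combination of sets defined by polynomial inequalities. It is* tame *if the absolutely continuous part of each $\mathrm L\varphi_i$ has a bounded density.*

By the Tarski–Seidenberg theorem [23], a scheme is semialgebraic whenever $R(s_c)$ is the value of a linear, second-order cone, or semidefinite program whose data are affine in $c$. The program may have any finite size. Tameness places no restriction on the singular part of $\mathrm L\varphi_i$, and it holds for all piecewise-polynomial generators on polyhedral meshes.

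## IV. Scalar Operators

Fix an integer $N_1\ge N+3$. Let $\beta$ be the tensor-product B-spline of order $N_1$, which is supported in $[0,N_1]^d$ and has degree $N_1-1$ in each variable.

### A. A gTV-Diminishing Approximation

**Theorem 1.** *Let* L *be in class (S), with $d\ge1$, and let $V_h$ be generated by $\beta$. For each $h$, there is a linear, mean-preserving map $P_h:\mathcal M_{\mathrm L}\to V_h$ such that*

$$R(P_hf)\le R(f),\qquad\Big|\int\psi\,d(\mathrm LP_hf-\mathrm Lf)\Big|\le C\,\omega(\psi,h)\,R(f) \tag{7}$$

*for all $f\in\mathcal M_{\mathrm L}$ and all continuous $\psi$, where $C$ depends only on* L *and $N_1$. Consequently, $\mathcal E_h=O(\max_m\omega(\psi_m,h))$, which is $O(h^2)$ for regular measurements.*

The proof is given in Appendix A. The search space depends on L only through an upper bound on its order. For instance, one B-spline of degree four serves every operator $(-\Delta)^{N/2}$ with $0<N\le2$.

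### B. Exact $\ell_1$ Formulation

Assume now that L is differential and that $d\ge2$. Since a real homogeneous polynomial of odd degree has a nontrivial real zero, ellipticity gives $N\ge2$.

Let $\Omega=(0,1)^d$, and let $b_1,\dots,b_B$, with $B=N_1^d$, be the tensor-product Bernstein polynomials of degree $N_1-1$. They are positive on $\Omega$, they sum to one, and each has integral $1/B$ over $\Omega$. We define finite filters $d_1,\dots,d_B$ by

$$\mathrm L\beta(l+x)=\sum_{i=1}^Bd_i[l]\,b_i(x),\qquad x\in\Omega,\ l\in\mathbb Z^d. \tag{8}$$

Because the $b_i$ overlap, the $L_1$ norm of a combination of them is not proportional to the $\ell_1$ norm of its coefficients. The next lemma, proved in Appendix B, removes the overlap.

**Lemma 2.** *For every $\eta>0$, there are a measurable partition $E_1,\dots,E_B$ of $\Omega$ and functions $w_i\in C^{N-1}(\mathbb R^d)$, supported in $[0,1]^d$, such that $\|w_i\|_{C^{N-1}}\le\eta$ and*

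$$\mathrm Lw_i=\mathbb 1_{E_i}-b_i\mathbb 1_\Omega\quad\text{on }\mathbb R^d. \tag{9}$$

The corrected B-spline is

$$\varphi=\beta+\sum_{i=1}^B\sum_{l\in\mathbb Z^d}d_i[l]\,w_i(\cdot-l). \tag{10}$$

**Theorem 2** (Exact Discretization)**.** *Let* L *be a differential operator in class (S), with $d\ge2$. The function $\varphi$ is supported in $[0,N_1]^d$, and $\|\varphi-\beta\|_{C^{N-1}}\le C\eta$. The scheme that it generates has the following properties.*

1. *For every $h$ and $c$, with the $\ell_1$ norms taken over one period,*
$$R(s_c)=\frac{h^{d-N}}{B}\sum_{i=1}^B\|d_i*c\|_1. \tag{11}$$
2. *All the conclusions of Theorem 1 hold, with constants independent of $\eta$.*
3. *For small $\eta$, the integer shifts of $\varphi$ form a Riesz basis of their closed span in $L_2(\mathbb R^d)$.*

The proof is given in Appendix C. The restriction of (1) to $V_h$ is thus exactly a problem of the form (2), where $\mathbf L$ stacks finitely many finite-difference matrices. For the Laplacian in the plane and $N_1=5$, there are 25 filters of size $5\times5$.

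The corrections $w_i$ are defined by a limit, but the filters are explicit and do not depend on them. One may also keep the penalty (11) and compute $\mathbf H$ from $\beta$. The penalty then bounds the gTV of the ordinary spline from above, and (7) and (19) show that the optimal value obeys the same error bound.

## V. Isotropic TV and Hessian TV

Let $\mathrm L=\mathrm D^N$ and $d\ge2$. Choose $N+d$ integer vectors, any $d$ of which are linearly independent, and let $\varphi$ be their box spline. The vectors $(1,t,\dots,t^{d-1})$ with $t=0,\dots,N+d-1$ are one possible choice. In the plane, one can use the Courant element for $N=1$ and the Zwart–Powell element for $N=2$.

We use the following facts from [19, Chs. I and III]. The function $\varphi$ is compactly supported and of class $C^{N-1}$, and its shifts sum to one. It is a polynomial of degree at most $N$ on each cell of a periodic, locally finite arrangement of hyperplanes. Moreover, there is a finitely supported sequence $q$ for which

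$$Q_hg(x)=\sum_{k,l\in\mathbb Z^d}q[l]\,g(hk-hl)\,\varphi(x/h-k) \tag{12}$$

leaves every polynomial of degree at most $N$ unchanged.

The arrangement cuts $\Omega$ into finitely many pieces $\Omega_i$. Let $\mathbf d_i[l]\in\mathbb R^p$ be the integral of $\mathrm D^N\varphi$ over $l+\Omega_i$. Since $\mathrm D^Ns_c$ is constant on each set $h(k+\Omega_i)$ and has no singular part, we have the exact formula

$$R(s_c)=h^{d-N}\sum_i\sum_{k\bmod 1/h}\big|(\mathbf d_i*c)[k]\big|_X. \tag{13}$$

For the Euclidean and nuclear norms, this scheme is tame and semialgebraic.

**Theorem 3.** *For $\mathrm L=\mathrm D^N$ and regular measurements, the box-spline scheme satisfies $\mathcal E_h=O(h^{2/3})$ for every norm $|\cdot|_X$, and $\mathcal E_h=O(h)$ for the Euclidean norm.*

The proof is given in Appendix D. In view of Theorem 2, one might hope that a more elaborate generator would keep an exact formula and reach $h^2$. We show next that neither exponent can be raised in this way.

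## VI. Optimality of the Rates

### A. Test Problems

A single measurement is enough for all lower bounds. Fix $\theta\in\mathbb Z^d\setminus\{0\}$ and a phase $\tau\in\mathbb R$. Let $e=1$ in class (S), and let $e=\ell(\theta)/|\ell(\theta)|$ in classes (E) and (H). The *test problem* has $M=1$, $\mathbf y=1$, $\lambda=1$, and

$$\nu(f)=\int\cos\big(2\pi(\theta\cdot x-\tau)\big)\,e\cdot d(\mathrm Lf). \tag{14}$$

This is a multiple of the inner product of $f$ with a dephased cosine, which is one of the measurement types used in [1].

We always have $|\nu(f)|\le R(f)$. Equality holds for the ridge function $f$ such that $\mathrm Lf$ is $e$ times the difference of the uniform probability measures on $\{\theta\cdot x\equiv\tau\}$ and $\{\theta\cdot x\equiv\tau+1/2\}$. Hence $\mathcal J^0=\min_{t\ge0}((1-t)^2+t)=3/4$. Define

$$\delta_h=1-\max\{\nu(u):u\in V_h,\ R(u)\le1\}\in[0,1].$$

If $u\in V_h$ has $R(u)=t\le1$, then

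$$\mathcal J(u)\ge(1-t+\delta_ht)^2+t\ge\tfrac34+(t-\tfrac12)^2+2\delta_ht(1-t)\ge\tfrac34+\tfrac14\delta_h .$$

If $R(u)>1$, then $\mathcal J(u)>1$. Therefore,

$$\mathcal E_h\ge\delta_h/4. \tag{15}$$

### B. Scalar Operators

**Theorem 4.** *Let* L *be in class (S), and consider a local scheme with $I$ generators. For every $h$, there is a phase $\tau$ for which the test problem with $\theta=(1,0,\dots,0)$ has $\mathcal E_h\ge h^2/(32(I+1)^2)$.*

*Proof.* For $u\in V_h$, let $\mu_u$ be the image of $\mathrm Lu$ under $x\mapsto x_1$. Shifts in the other coordinates do not change this image, so these measures form a space of dimension at most $I/h$.

Let $n=I/h+1$. Suppose that $\delta_h\le1/(8n^2)$ for each of the phases $\tau_i=i/(2n)$, $0\le i<n$, and let $\mu_i$ be the image measure of a corresponding maximizer. The sets

$$T_i=\{t\in\mathbb T:\operatorname{dist}(t,\tau_i+\tfrac12\mathbb Z)<1/(4n)\}$$

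are disjoint. Outside $T_i$, the cosine in (14) has modulus at most $\cos(\pi/(2n))\le1-1/(2n^2)$. Since $\|\mu_i\|_{\mathcal M}\le1$, it follows that $|\mu_i|(\mathbb T\setminus T_i)\le1/4$ and $|\mu_i|(T_i)\ge1/2$.

Thus $\|\sum_ia_i\mu_i\|_{\mathcal M}\ge\frac14\sum_i|a_i|$ for all real $a_i$. The $n$ measures are linearly independent, which contradicts the dimension bound. The claim follows from (15). □

The constants in Theorems 1 and 2 are uniform in $\tau$, so the worst-case error over these test problems has exact order $h^2$.

### C. Vector-Valued Operators

The first lemma turns a failure of polynomial reproduction into a lower bound on aliasing. For $k\in\mathbb Z^d$, we write

$$v_k(t)=\big(\widehat\varphi_1(t\theta+k),\dots,\widehat\varphi_I(t\theta+k)\big),$$

and we use the bilinear dot product on $\mathbb C^I$.

**Lemma 3.** *Suppose that a local scheme fails to reproduce some polynomial of degree at most $q$. Then there are a finite set $\mathcal K\subset\mathbb Z^d\setminus\{0\}$ and a nonzero polynomial $\Pi$ with the following property. If $\Pi(\theta)\ne0$, there are $C,t_0>0$ such that*

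$$t^q\,|a\cdot v_0(t)|\le C\sum_{k\in\mathcal K}|a\cdot v_k(t)|\qquad\text{for all }a\in\mathbb C^I,\ 0<t\le t_0. \tag{16}$$

The second lemma shows that a finite formula limits polynomial reproduction.

**Lemma 4.** *In classes (E) and (H), a tame semialgebraic scheme cannot reproduce all polynomials of degree at most $N+1$.*

These lemmas are proved in Appendices E and F. They lead to the main converse, which is proved in Appendix G.

**Theorem 5** (Limits of Exact Discretization)**.** *Consider a regularizer in class (E) or (H) and a local scheme.*

1. *Suppose that the scheme fails to reproduce some polynomial of degree at most $N+r$, where $r\ge0$ is an integer. Then, for every $\theta\in\mathbb Z^d$ outside the zero set of a nonzero polynomial, there is $c_0>0$ such that the test problem with $\tau=0$ satisfies, for all small $h$,*
$$\mathcal E_h\ge c_0h^{2r/(r+1)}\ \text{ in class (E)},\qquad\mathcal E_h\ge c_0h^{2r/(r+2)}\ \text{ in class (H)}.$$
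2. *Every local scheme satisfies this hypothesis for some $r$.*
3. *Every tame semialgebraic scheme satisfies it for $r=1$. On these test problems, its error is therefore at least $c_0h$ in class (E) and at least $c_0h^{2/3}$ in class (H).*

Item 3 matches Theorem 3. For HTV, Item 1 with $r=0$ shows that piecewise-linear generators on a uniform grid leave an error that does not tend to zero. Items 1 and 2, together with Theorem 2, give the following characterization.

**Corollary 1.** *Let* L *be a homogeneous elliptic differential operator in dimension $d\ge2$, with the Euclidean norm. There is a local scheme with $\mathcal E_h=O(h^2)$ for all regular measurements if and only if* L *is a constant vector times a scalar operator. In that case, the scheme can be chosen with an exact $\ell_1$ formula.*

The locality of the generators is essential to this statement. For any of our regularizers, the map $f\mapsto\kappa_{4h}*f$ does not increase $R$ and takes its values in a space of trigonometric polynomials of dimension $O(h^{-d})$. By (5) and Lemma 1, that space gives an error $O(h^2)$ for regular measurements.

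## VII. Conclusion

We have shown that the exact $\ell_1$ discretization of [1] extends, with compactly supported basis functions and the optimal rate $h^2$, to every scalar homogeneous elliptic differential operator on $\mathbb T^d$, $d\ge2$. For scalar fractional operators, ordinary B-splines reach the same rate, although we obtain no $\ell_1$ formula. For isotropic TV and HTV, the best rates of tame semialgebraic local schemes are $h$ and $h^{2/3}$, and box splines attain them.

These results concern the optimal cost in the periodic setting. Theorem 5 does not cover adaptive meshes or generators that vary with $h$. Finally, the matrix $\mathbf L$ in (11) has more rows than columns, so the discrete representer theorem of [1] does not apply, and we claim no sparsity bound for the discrete solutions.

## Appendix

### A. Proof of Theorem 1

Let $\varepsilon=Ah$, where the constant $A\ge4$ will be fixed later, and let $\mu=\mathrm Lf$. We define $P_hf=\sum_kc[k]\beta(\cdot/h-k)$ with

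$$c[k]=\sum_{|hn|\le1/4}\frac{\widehat\kappa(\varepsilon n)\widehat f(n)}{\widehat\beta(hn)}\,\mathrm e^{2\pi\mathrm jhn\cdot k}.$$

For $|\xi|\le1/4$, we have $\widehat\beta(\xi)\neq0$ and

$$\frac{\widehat\beta(\xi+k)}{\widehat\beta(\xi)}=\prod_{i:\,k_i\ne0}\Big(\frac{\xi_i}{\xi_i+k_i}\Big)^{N_1}.$$

Hence $P_hf$ has the same Fourier coefficients as $\kappa_\varepsilon*f$ for $|hn|\le1/4$. In particular, it has the mean of $f$. Its other frequencies are of the form $n+k/h$ with $|hn|\le1/4$ and $k\ne0$. At such a frequency, $\mathrm LP_hf$ has the coefficient $\sigma_k(\varepsilon n)\widehat\mu(n)$, where $\sigma_k(0)=0$ and

$$\sigma_k(\xi)=\widehat\kappa(\xi)\cdot\frac{\prod_{i:\,k_i\ne0}\xi_i^{N_1}}{\widehat L(\xi)}\cdot\frac{\widehat L(\xi+Ak)}{\prod_{i:\,k_i\ne0}(\xi_i+Ak_i)^{N_1}}.$$

*Step 1: The aliases are dominated by $\kappa$.* The function $\sigma_k$ is supported in the unit ball. Its second factor is smooth away from the origin and homogeneous of degree at least $N_1-N\ge3$. On the unit ball, its third factor and the derivatives of that factor up to order $d+4$ are bounded by

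$$C(A|k|)^N\prod_{i:\,k_i\ne0}(A|k_i|)^{-N_1}\le CA^{-3}\pi_k,\qquad\pi_k=\prod_{i:\,k_i\ne0}|k_i|^{-3}.$$

Here and until $A$ is fixed, the constants are independent of $A$ and $k$. With (4), we get $|\partial^\alpha\sigma_k(\xi)|\le CA^{-3}\pi_k|\xi|^{3-|\alpha|}$ for $|\alpha|\le d+4$.

Let $\Gamma_k$ be the inverse Fourier transform of $\sigma_k$. We split $\sigma_k$ smoothly over the dyadic shells $|\xi|\sim2^{-s}$ and integrate by parts $d+4$ times on each shell. This gives

$$|\Gamma_k(x)|\le CA^{-3}\pi_k\sum_{s\ge0}\frac{2^{-s(d+3)}}{(1+2^{-s}|x|)^{d+4}}\le\frac{CA^{-3}\pi_k}{(1+|x|)^{d+3}}\le CA^{-3}\pi_k\,\kappa(x).$$

*Step 2: A probability kernel.* Since $\sum_k\pi_k<\infty$, the kernel

$$K(x,y)=\kappa_\varepsilon(x-y)+\sum_{k\ne0}\mathrm e^{2\pi\mathrm jk\cdot x/h}(\Gamma_k)_\varepsilon(x-y)$$

is continuous and satisfies

$$|K(x,y)-\kappa_\varepsilon(x-y)|\le CA^{-3}\kappa_\varepsilon(x-y). \tag{17}$$

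Comparing Fourier coefficients, we find that

$$\mathrm LP_hf(x)=\int K(x,y)\,d\mu(y),\qquad\int K(x,y)\,dx=\int K(x,y)\,dy=1. \tag{18}$$

Let $G_y\in\mathcal M_{\mathrm L}$ solve $\mathrm LG_y=\delta(\cdot-y)-1$. By (18), $K(\cdot,y)=1+\mathrm LP_hG_y$, so $K$ is real. We fix $A$ so large that (17) makes $K$ positive. Then (18) yields $R(P_hf)\le\|\mu\|_{\mathcal M}$.

*Step 3: Measurements.* Let $\psi'=\kappa_\varepsilon*\psi$. On the frequencies of $\psi'$, the measures $\mathrm LP_hf$ and $\kappa_\varepsilon*\mu$ agree. Thus

$$\int\psi\,d(\mathrm LP_hf-\mu)=\int(\psi-\psi')\,d(\mathrm LP_hf-\mu)+\int\kappa_\varepsilon*(\psi'-\psi)\,d\mu .$$

This is at most $3\|\psi-\psi'\|_\infty R(f)$ in modulus. Now (5) and $\omega(\psi,Ah)\le A^2\omega(\psi,h)$ give (7). The bound on $\mathcal E_h$ follows from Lemma 1 with $a=0$. □

### B. Proof of Lemma 2

Choose cutoffs $\chi_s\in C_c^\infty(\Omega)$, $s\ge1$, with $0\le\chi_s\le1$ and $\chi_s\to1$ pointwise on $\Omega$. Choose also a sequence of pairs of distinct indices in which every pair occurs infinitely often. Starting from $v^0=(b_1,\dots,b_B)$, we construct smooth maps $v^s:\Omega\to\mathbb R^B$ whose components are positive and sum to one.

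Let $(i,i')$ be the pair used at step $s$. Set $g_s=\chi_sv_i^{s-1}v_{i'}^{s-1}$ and

$$W(x)=\frac{g_s(x)\cos(\Lambda x_1-N\pi/2)}{\Lambda^N\,\ell(1,0,\dots,0)}.$$

Let $W^s$ have $i$th component $W$, $i'$th component $-W$, and all other components zero. We define $z^s=\mathrm LW^s$ componentwise and $v^s=v^{s-1}+z^s$.

As $\Lambda\to\infty$, we have $\mathrm LW=g_s\cos(\Lambda x_1)+O(1/\Lambda)$ uniformly, with support in that of $\chi_s$. On this compact set, $g_s<\min(v_i^{s-1},v_{i'}^{s-1})$ with a positive margin. The components of $v^s$ are therefore positive for large $\Lambda$, and they sum to one. Moreover, $\|W^s\|_{C^{N-1}}\to0$, $z^s\to0$ weakly in $L_2$, and $\|z^s\|_2\to\|g_s\|_2$. We fix $\Lambda$ so large that

$$\|W^s\|_{C^{N-1}}\le2^{-s}\eta,\qquad\|z^s\|_2\ge\tfrac12\|g_s\|_2,\qquad\sum_{1\le s'<s}|\langle z^s,z^{s'}\rangle|\le2^{-s}.$$

For $0\le s_0<s_1$, the last condition implies that

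$$\Big|\,\|v^{s_1}-v^{s_0}\|_2^2-\sum_{s_0<s\le s_1}\|z^s\|_2^2\Big|\le2^{1-s_0}.$$

The $v^s$ are uniformly bounded, so the case $s_0=0$ gives $\sum_s\|z^s\|_2^2<\infty$. The same inequality then shows that $v^s$ converges in $L_2(\Omega)$ to some $v$.

The components of $v$ are nonnegative and sum to one. Since $\|g_s\|_2\to0$, we have $v_iv_{i'}=0$ almost everywhere for all $i\neq i'$. Hence $v_i=\mathbb 1_{E_i}$ for a measurable partition of $\Omega$. The components of $w=\sum_sW^s$ have the required properties. □

### C. Proof of Theorem 2

The filters $d_i$ vanish outside $\{0,\dots,N_1-1\}^d$. This gives the claims on the support and on $\varphi-\beta$.

*Item 1.* By (8)–(10), $\mathrm L\varphi=\sum_{i,l}d_i[l]\mathbb 1_{l+E_i}$. Thus $\mathrm Ls_c$ equals $h^{-N}(d_i*c)[k]$ on $h(k+E_i)$. These sets are disjoint, and integration of (9) shows that each has volume $h^d/B$. This proves (11).

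*Item 2.* We keep the notation of Appendix A. On each cell $h(k+\Omega)$, the function $K(\cdot,y)=1+\mathrm LP_hG_y$ is a polynomial of degree less than $N_1$ in each variable. By (17) and the bound $|\nabla\kappa_\varepsilon|\le C\kappa_\varepsilon/\varepsilon$, it equals $\kappa_\varepsilon(hk-y)(1+O(1/A))$ on that cell, uniformly in $h$, $k$, and $y$.

All norms on this polynomial space are equivalent, and the Bernstein coefficients of a constant equal that constant. The Bernstein coefficients $K_{k,i}(y)$ of $K(\cdot,y)$ are therefore also of the form $\kappa_\varepsilon(hk-y)(1+O(1/A))$. We increase $A$ so that they are positive. By (18),

$$h^{-N}(d_i*c)[k]=\int K_{k,i}(y)\,d\mu(y),\qquad\frac{h^d}B\sum_{k,i}K_{k,i}(y)=1,$$

where $k$ runs over one period. Consequently,

$$\frac{h^{d-N}}B\sum_i\|d_i*c\|_1\le R(f). \tag{19}$$

Let $u=\sum_kc[k]\varphi(\cdot/h-k)$. By (11) and (19), $R(u)\le R(f)$. Furthermore,

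$$\mathrm L(u-P_hf)=h^{-N}\sum_{k,i}(d_i*c)[k]\,(\mathrm Lw_i)(\cdot/h-k).$$

Each $\mathrm Lw_i$ is supported in the unit cube and has $L_1$ norm at most $2/B$. It annihilates affine functions because $N\ge2$. For $\chi\in C^2$, Taylor's formula on each cell and (19) give

$$\Big|\int\chi\,\mathrm L(u-P_hf)\,dx\Big|\le Ch^2\|\mathrm D^2\chi\|_\infty R(f).$$

We also have $R(u-P_hf)\le2R(f)$. For continuous $\psi$, the corresponding integral is thus at most $C\omega(\psi,h)R(f)$, so $u$ satisfies (7).

Finally, the filters $d_i$ annihilate constant sequences, so the shifts of $\varphi$ sum to one. We may therefore add a constant to $u$ to restore the mean of $f$.

*Item 3.* Since $\varphi-\beta$ has a fixed compact support, $\|\sum_kc[k](\varphi-\beta)(\cdot-k)\|_2\le C\eta\|c\|_2$ for $c\in\ell_2(\mathbb Z^d)$. The Riesz bounds of $\beta$ thus persist for small $\eta$. □

### D. Proof of Theorem 3

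We may assume that $R(f)>0$. For $h\le\varepsilon\le1$, let $g=\kappa_\varepsilon*f$, and let $\rho>0$ be the convolution of $\kappa_\varepsilon$ with the variation measure of $\mathrm Lf$. By (4),

$$\int\rho=R(f),\qquad|\mathrm Lg|_X\le\rho,\qquad|\mathrm D^{N+1}g|+|\nabla\rho|\le C\rho/\varepsilon .$$

In particular, $\rho$ varies by a bounded factor over distances $O(h)$.

Let $z=Q_hg-g$. At any point $x$, we may subtract from $g$ its Taylor polynomial of degree $N$ without changing $z$. Since (12) is local, we obtain, almost everywhere,

$$|\mathrm D^Nz|\le C\frac h\varepsilon\rho,\qquad|\mathrm D^{N-1}z|\le C\frac{h^2}\varepsilon\rho. \tag{20}$$

Let $u\in V_h$ be $Q_hg$ plus the constant that gives it the mean of $f$. By (5), (20), and one integration by parts in $\int\psi_m\cdot\mathrm Lz$,

$$\|\boldsymbol\nu(u-f)\|_2\le C(\varepsilon^2+h^2/\varepsilon)R(f).$$

For any norm, (20) gives $R(u)\le(1+Ch/\varepsilon)R(f)$. Lemma 1 with $\varepsilon=h^{1/3}$ then yields $\mathcal E_h=O(h^{2/3})$.

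For the Euclidean norm, we use instead

$$|\mathrm Lu|\le\frac{\rho^2+|\mathrm Lg+\mathrm Lz|^2}{2\rho}\le\rho+\frac{\mathrm Lg}\rho\cdot\mathrm Lz+\frac{|\mathrm Lz|^2}{2\rho}.$$

The gradient of $\mathrm Lg/\rho$ is bounded by $C/\varepsilon$. We integrate the middle term by parts once and apply (20) to the last two terms. This gives $R(u)\le(1+Ch^2/\varepsilon^2)R(f)$. Lemma 1 with $\varepsilon=h^{1/2}$ yields $\mathcal E_h=O(h)$. □

### E. Proof of Lemma 3

The functions $\widehat\varphi_i$ are entire, and the ring of germs of holomorphic functions at $0\in\mathbb C^d$ is Noetherian [24]. The module generated by the vectors $(\widehat\varphi_i(\xi+k))_{i\le I}$, $k\ne0$, is therefore generated by those with $k$ in a finite set $\mathcal K$.

Choose a nonzero linear functional on the polynomials of degree at most $q$ that vanishes on all those that are reproduced. Let $\Pi(\theta)$ be its value on $x\mapsto(1+\theta\cdot x)^q$. These powers span the polynomials of degree at most $q$, so $\Pi$ is a nonzero polynomial. If $\Pi(\theta)\ne0$, then some $(\theta\cdot x)^s$ with $0\le s\le q$ is not reproduced.

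Fix such a $\theta$. Let $\mathcal O$ be the ring of convergent power series in $t$, and let $\mathcal N\subset\mathcal O^I$ be generated by the $v_k$ with $k\in\mathcal K$. It contains $v_k$ for every $k\ne0$. If $t^qv_0\in\mathcal N$, then (16) follows at once. We suppose otherwise and derive a contradiction.

The ideals of $\mathcal O$ are $\{0\}$ and $t^n\mathcal O$. By the Smith normal form, there are $\mathcal O$-linear coordinates $X_1,\dots,X_I$ on $\mathcal O^I$ and exponents $n_i\in\{0,1,\dots,\infty\}$ such that

$$\mathcal N=\{v:X_i(v)\in t^{n_i}\mathcal O\text{ for all }i\},$$

where $t^\infty=0$. Since $t^qv_0\notin\mathcal N$, some $X_i(v_0)$ vanishes to a finite order less than $n_i-q$. The formula $a(t)\cdot v=X_i(v)/X_i(v_0)$ then defines a meromorphic vector $a(t)$ with

$$a(t)\cdot v_0(t)=1,\qquad a(t)\cdot v_k(t)\in t^{q+1}\mathcal O\quad(k\ne0). \tag{21}$$

Consider

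$$U_t(x)=\sum_{i=1}^Ia_i(t)\sum_{l\in\mathbb Z^d}\mathrm e^{2\pi\mathrm jt\theta\cdot l}\varphi_i(x-l).$$

The function $\mathrm e^{-2\pi\mathrm jt\theta\cdot x}U_t(x)$ is periodic in $x$ and meromorphic in $t$ with values in $L_1(\mathbb T^d)$. Its $k$th Fourier coefficient is $a(t)\cdot v_k(t)$. By (21) and the uniqueness of Fourier coefficients, its Laurent expansion is $1+O(t^{q+1})$.

Hence $U_t(x)=\mathrm e^{2\pi\mathrm jt\theta\cdot x}+O(t^{q+1})$ locally in $L_1$. Every Laurent coefficient of $U_t$ is a combination of shifts of the generators. Taking real or imaginary parts, we find that $(\theta\cdot x)^s$ is reproduced for all $s\le q$, which is the desired contradiction. □

### F. Proof of Lemma 4

*Step 1: An estimate on the norm.* Let $e$ be the normalized value of $\ell$ at $(1,0,\dots,0)$.

In class (E), let $w$ be a unit vector orthogonal to $e$ in the span of the $a_\alpha$, and set $\vartheta(W)=0$. In class (H), let $w$ have entries $w_{12}=w_{21}=1/2$ and no others, and let $\vartheta(W)$ be the nuclear norm of $W$ with its first row and column deleted. In both cases, $|ye+tw|_X=\sqrt{y^2+t^2}$ and $\vartheta(w)=0$.

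We claim that, for real $y\neq0$, the function

$$G(y,W)=|ye+W|_X+|ye-W|_X-2|y|-2\vartheta(W)$$

satisfies

$$0\le G(y,W)\le C\min\big(|W|,\ |W|^2/|y|\big). \tag{22}$$

The lower bound follows from $|ye+W|_X\ge|y+e\cdot W|+\vartheta(W)$. In class (H), this says that deleting the off-diagonal blocks does not increase the nuclear norm. The bound $C|W|$ follows from the triangle inequality. For the remaining bound, it suffices to show that

$$|ye+W|_X\le|y+e\cdot W|+\vartheta(W)+C|W|^2/|y|\qquad\text{when }|W|\le|y|/2 .$$

This is immediate in class (E). In class (H), write

$$W=\begin{pmatrix}W_{11}&\mathbf b^T\\ \mathbf b&W'\end{pmatrix},\qquad Y=\frac1y\begin{pmatrix}0&\mathbf b^T\\-\mathbf b&0\end{pmatrix}.$$

Then $\mathrm e^Y$ is orthogonal, and $\mathrm e^Y(ye+W)\mathrm e^{-Y}=\operatorname{diag}(y+W_{11},W')+O(|W|^2/|y|)$. This proves (22).

*Step 2: A logarithm in the regularizer.* Suppose that a tame semialgebraic scheme reproduces all polynomials of degree at most $N+1$. There is a polynomial of degree $N$ whose image under L is the constant $w$. By truncating its expansion, we obtain a finite combination $v$ of shifted generators with $\mathrm Lv=w$ on $(-1,1)^d$. In the same way, a multiple of $x_1^{N+1}$ gives a finite combination $u$ with $\mathrm Lu=x_1e$ on a neighborhood of the support of $v$.

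For small $h$, the dilates of $u$ and $v$ fit within one period, and dilation multiplies the gTV by $h^{d-N}$. With norms taken on $\mathbb R^d$, the function

$$F(t)=\|\mathrm L(u+tv)\|_{\mathcal M}+\|\mathrm L(u-tv)\|_{\mathcal M}-2\|\mathrm Lu\|_{\mathcal M}$$

is therefore semialgebraic.

Write $\mathrm Lv=W(x)\,dx+\sigma$, where $\sigma$ is singular. The density $W$ has compact support, and it is bounded by tameness. For $t>0$,

$$F_1(t):=F(t)-2t\Big(\|\sigma\|_{\mathcal M}+\int\vartheta(W)\,dx\Big)=\int G\big(x_1,tW(x)\big)\,dx,$$

and $F_1$ is semialgebraic as well. For small $t$, (22) gives

$$F_1(t)\le C\int_{-C}^C\min(t,t^2/|y|)\,dy\le Ct^2\log(1/t).$$

Since $G\ge0$ and $W=w$ on $(-1,1)^d$, we also have

$$F_1(t)\ge\int_{-1}^1\big(\sqrt{y^2+t^2}-|y|\big)\,dy\ge c_0t^2\log(1/t).$$

However, by its Puiseux expansion [23], a positive semialgebraic function of one variable is asymptotic, as $t\to0^+$, to a constant times a rational power of $t$. This contradicts the two bounds. □

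### G. Proof of Theorem 5

Only finitely many shifted generators meet the unit cube, so the reproduced polynomials form a finite-dimensional space. This proves Item 2. Item 3 follows from Item 1 and Lemma 4. It remains to prove Item 1.

*Step 1: Choice of directions.* Apply Lemma 3 with $q=N+r$. For $k\in\mathcal K$, the vector $\ell(k)$ is nonzero, and the values of $\ell$ are not all parallel to it. Hence

$$|\theta|^2\,\Pi(\theta)\prod_{k\in\mathcal K}\Big(|\ell(\theta)|^2|\ell(k)|^2-\big(\ell(\theta)\cdot\ell(k)\big)^2\Big)$$

is a nonzero polynomial. Take $\theta\in\mathbb Z^d$ outside its zero set.

We can then choose a unit vector $e'\perp e$ such that $e'\cdot\ell(k)\ne0$ for all $k\in\mathcal K$. In class (H), we choose it of the form $\mathbf v\mathbf v^T$, where $\mathbf v$ is a unit vector orthogonal to $\theta$ and to no element of $\mathcal K$. We decrease $t_0$ so that $|e'\cdot\ell(t\theta+k)|\ge c_0$ for $0\le t\le t_0$ and $k\in\mathcal K$.

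*Step 2: A near-maximizer has a small transverse part.* Write $\delta=\delta_h$. By (15), we may assume that $\delta\le1/2$. Take $u=s_c\in V_h$ with $R(u)=1$ and $\nu(u)=1-\delta$, and set $\mu=e\cdot\mathrm Lu$ and $\mu'=e'\cdot\mathrm Lu$. Then $1-\delta\le\|\mu\|_{\mathcal M}\le1$.

In class (E), Minkowski's inequality gives $\|\mu\|_{\mathcal M}^2+\|\mu'\|_{\mathcal M}^2\le1$. In class (H), the matrices $\pm e\pm e'$ have operator norm one, so $\|\mu\|_{\mathcal M}+\|\mu'\|_{\mathcal M}\le1$. Therefore,

$$\|\mu'\|_{\mathcal M}\le2\delta^\gamma,\qquad\text{with }\gamma=\tfrac12\text{ in class (E) and }\gamma=1\text{ in class (H)}. \tag{23}$$

*Step 3: A near-maximizer has large harmonics.* For every odd $m\ge1$, we have $1\pm\cos ms\le m^2(1\pm\cos s)$. Integration against the negative and positive parts of $\mu$ gives

$$\int\cos(2\pi m\theta\cdot x)\,d\mu\ge\|\mu\|_{\mathcal M}-m^2\big(\|\mu\|_{\mathcal M}-1+\delta\big)\ge1-m^2\delta .$$

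Thus $|\widehat\mu(m\theta)|\ge1/2$ whenever $m^2\delta\le1/2$.

*Step 4: Aliasing links the two estimates.* By (6), $\widehat u(n)=\sum_iC_i(n)\widehat\varphi_i(hn)$, where each $C_i$ has period $1/h$ in every coordinate. Let $t=mh$ and $a=(C_i(m\theta))_{i\le I}$. Then

$$|\widehat\mu(m\theta)|=(2\pi/h)^N\,t^N|\ell(\theta)|\,|a\cdot v_0(t)|,$$

$$|\widehat{\mu'}(m\theta+k/h)|=(2\pi/h)^N\,|e'\cdot\ell(t\theta+k)|\,|a\cdot v_k(t)|.$$

For $t\le t_0$, (16) now yields $t^r|\widehat\mu(m\theta)|\le C\|\mu'\|_{\mathcal M}$.

Let $h\le t_0$, and let $m$ be the largest odd integer not exceeding $\min(t_0/h,(2\delta)^{-1/2})$, where $0^{-1/2}=\infty$. Then $m$ is at least one third of this minimum. By Step 3 and (23),

$$\min\big(t_0,\ h(2\delta)^{-1/2}\big)^r\le C\delta^\gamma .$$

Either $\delta$ is bounded below by a positive constant, or $h^r\le C\delta^{\gamma+r/2}$. In both cases, $\delta\ge c_0h^{2r/(r+2\gamma)}$, and (15) completes the proof. □
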